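# A fully decomposed Inexact-Newton method for reducible nonlinear systems: global convergence and complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a reducible nonlinear system, the $i$-th of $m$ blocks of equations involves no unknowns beyond the $i$-th block. Krejić and Martínez globalized the Block Inexact-Newton method for such systems by forcing the total residual to decrease. They proved that limit points of bounded sequences of iterates are solutions, provided the full Jacobian is continuous and nonsingular everywhere. We introduce a globalization in which each block monitors only its own residual, and one approximate linear solve per block and iteration suffices. The whole sequence converges to a solution if each block, with a solution of the preceding blocks inserted, has a bounded level set, slightly above the initial one, on which its Jacobian is nonsingular. Each block must be continuously differentiable in its own unknowns, but the block and its diagonal Jacobian need only be continuous in the others. The norms and the number of inner steps are arbitrary. With Lipschitz coupling and vanishing forcing terms, convergence is superlinear. Under uniform Lipschitz and inverse bounds on the individual blocks, and with a large enough safeguard radius, accuracy $\varepsilon$ is reached in $O(m+\log(1/\varepsilon))$ iterations. On a family satisfying the same bounds, the earlier method needs more than $2^m/24$ iterations, and so does every Inexact-Newton method for the whole system that decreases the Euclidean residual.

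**Keywords.** Nonlinear systems, Inexact-Newton methods, reducible systems, global convergence, complexity. AMS: 65H10

## 1 Introduction

This paper deals with nonlinear systems

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

that can be written in the block triangular form

$$F_1(x_1)=0,\quad F_2(x_1,x_2)=0,\quad\ldots,\quad F_m(x_1,\ldots,x_m)=0, \tag{2}$$

where $x_i$ and the values of $F_i$ lie in $\mathbb R^{n_i}$. Implicit time discretizations are the standard example. In that setting both the size and the number of the blocks may be large.

Dennis, Martínez and Zhang [6] studied the local convergence of methods that sweep through (2), taking a few Newton-like steps in each block. Krejić and Martínez [11] allowed the linear systems to be solved inexactly, in the sense of [5], and called the resulting method BIN. They also gave a global version, GBIN, which backtracks on the Euclidean norm of the whole vector $F$. Their main result [11, Theorem 3] says that, if $F'$ is continuous and nonsingular on $\mathbb R^n$ and the GBIN iterates are bounded, then every limit point solves (1).

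Several difficulties were left open in [11]. The global theory needs derivatives with respect to all the variables, although the local theory does not. Keeping the decomposition during backtracking requires new linear solves after each reduction of the step. Only the Euclidean norm is treated. Finally, strategies with several steps per block are not covered, and the authors expected that line searches inside the blocks would have to be supplemented by an outer globalization.

We remove these difficulties with a method, DBIN, that has no outer globalization. Apart from continuity and smoothness of each block in its own unknowns, our main theorem makes assumptions only on the equations met when the blocks are solved exactly, one after another. Boundedness of the iterates is a conclusion. Under uniform bounds on the blocks, we also prove an iteration bound that is linear in $m$. The change of algorithm is necessary: we exhibit a smooth system on which DBIN converges and GBIN does not, and a family on which GBIN needs exponentially many iterations.

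Other work is related to ours. For $m=1$, the basic global theory is due to Eisenstat and Walker [7], and we use their type of backtracking inside each block. The "team model" of [10] is a sweep in which each block may be handled by any suitable iterative method. That report contains a convergence theorem, whose hypotheses we have not been able to compare with ours, and we claim no novelty for this organization of the iteration. For explicit recurrences, $F_i=x_i-f_i(x_{i-1})$, Newton and quasi-Newton iterations terminate after at most $m$ steps [8, 15]. That argument needs one step to solve a block exactly, so it does not apply to implicit blocks.

The complexity bounds of Nesterov [12] and of Yudin and Gasnikov [16] for nondegenerate systems grow with the square of a bound on $\|F'(x)^{-1}\|$. For (2), this quantity can be exponential in $m$ even when all the diagonal blocks are well conditioned. Borisevich [2] avoids it by block elimination for a class of tanh networks. Our estimate involves the inverses of the diagonal blocks only.

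Section 2 presents the algorithm and two estimates for a single step. Section 3 shows that DBIN reduces to the local method near a regular solution, and gives rates. The global convergence theorems are proved in Section 4, and the upper and lower complexity bounds in Section 5. Section 6 contains final remarks.

## 2 Decomposed Block Inexact-Newton method

As in [11], we put $\bar x_i=(x_1,\ldots,x_i)$. The symbol $|\cdot|$ denotes an arbitrary norm on each $\mathbb R^{n_i}$ and the induced matrix norm, and $\|\bar x_i\|=\sum_{j\le i}|x_j|$.

We write the $i$-th block as $F_i(u,v)$, where $u$ stands for $\bar x_{i-1}$ and $v$ for $x_i$. A *partial solution* $u^*$ is a solution of the first $i-1$ blocks of (2). For $i=1$ it is the empty vector. Two assumptions are in force in Sections 2–4.

**(B1)** For all $i$ and $u$, the map $F_i(u,\cdot)$ is continuously differentiable. Its Jacobian is denoted $J_i(u,\cdot)$.

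**(B2)** $F_i$ and $J_i$ are continuous at $(u^*,v)$ for every $i$, every partial solution $u^*$ and every $v$.

A point $x$ is called *regular* if all the matrices $J_i(\bar x_i)$ are nonsingular. An iteration of the local method BIN computes, for $i=1,\ldots,m$, a point $x_i^{k+1}$ such that

$$|G_k(x_i^k)+G_k'(x_i^k)(x_i^{k+1}-x_i^k)|\le\eta_k|G_k(x_i^k)|,\qquad G_k=F_i(\bar x_{i-1}^{k+1},\cdot). \tag{3}$$

We omit the index $i$ from $G_k$. Our modification of (3) is the following.

**Algorithm DBIN**

Let $x^0\in\mathbb R^n$, $\eta\in[0,1)$, $\sigma\in(0,1-\eta)$, $0<\theta_1\le\theta_2<1$, $\kappa>0$ and $\Delta>0$ be given. Initially $\Delta_i=\Delta$ for all $i$. To obtain $x^{k+1}$ from $x^k$, execute these steps for $i=1,\ldots,m$, with $G_k$ as in (3).

**Step 1.** (Safeguards) Set $v\leftarrow x_i^k$.

- If $|v-x_i^0|>\Delta_i$, set $v\leftarrow x_i^0$ and $\Delta_i\leftarrow2\Delta_i$ (*radius reset*).
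- Otherwise, if $|G_k(v)|>|G_k(x_i^0)|+\kappa$, set $v\leftarrow x_i^0$ (*residual reset*).

Choose $\eta_{k,i}\in[0,\eta]$.

**Step 2.** (Direction) If $G_k(v)=0$, go to Step 4. Otherwise find $d$ such that

$$|G_k(v)+G_k'(v)d|\le\eta_{k,i}|G_k(v)|. \tag{4}$$

If $G_k'(v)$ is singular and no such $d$ is found, go to Step 4.

**Step 3.** (Backtracking) Starting from $\alpha=1$, replace $\alpha$ by a number in $[\theta_1\alpha,\theta_2\alpha]$ as long as the inequality

$$|G_k(v+\alpha d)|\le(1-\sigma\alpha)|G_k(v)| \tag{5}$$

fails. Then set $v\leftarrow v+\alpha d$.

**Step 4.** Either return to Step 2, which may be done any finite number of times, or set $x_i^{k+1}=v$.

**Remarks.** An execution of Steps 2–3 will be called an *inner step*. It uses one diagonal Jacobian and one approximate linear solve, however often $\alpha$ is reduced. Step 3 is finite, since (4) gives $|G_k(v+\alpha d)|\le(1-(1-\eta)\alpha)|G_k(v)|+o(\alpha)$. The residual test costs one extra evaluation of $F_i$, and none if $|G_k(v)|\le\kappa$. The radius reset is borrowed from the expanding truncations of stochastic approximation [4].

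When a block $i$ is fixed, we write

$$a=x_i^0,\qquad v^k=x_i^k,\qquad u^k=\bar x_{i-1}^{k+1},$$

and we let $z^k$ be the value of $v$ after Step 1. Inner steps never increase $|G_k|$. Hence

$$|G_k(v^{k+1})|\le|G_k(z^k)|\le|G_k(a)|+\kappa, \tag{6}$$

and, if there is no radius reset at iteration $k$,

$$|G_k(z^k)|\le|G_k(v^k)|. \tag{7}$$

If $\{v^k\}$ is bounded, there are only finitely many radius resets, because each one doubles $\Delta_i$.

We say that block $i$ has *convergent data* if $u^k$ tends to a partial solution $u^*$. In that case we put $G=F_i(u^*,\cdot)$. By (B2) and compactness,

$$G_k\to G\quad\text{and}\quad G_k'\to G'\quad\text{uniformly on compact sets}. \tag{8}$$

For compact $K$ we write $e_k(K)=\max_K|G_k-G|$. The first block always has convergent data.

The first lemma is the classical estimate for a damped Newton step (compare [7, 12]).

**Lemma 1** *Suppose that $|G_k'(v)^{-1}|\le\mu$ and that, for some $h>0$,*

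$$|G_k'(v+s)-G_k'(v)|\le\frac{1-\eta-\sigma}{2\mu}\qquad\text{whenever }|s|\le h. \tag{9}$$

*Then an inner step from $v$ leads to a point $v^+$ with $|v^+-v|\le2\mu|G_k(v)|$ and*

$$|G_k(v^+)|\le|G_k(v)|-\sigma\min\Big\{|G_k(v)|,\ \frac{\theta_1h}{2\mu}\Big\}. \tag{10}$$

*If $2\mu|G_k(v)|\le h$, then $\alpha$ is not reduced.*

*Proof.* Let $\phi=|G_k(v)|$. We may assume $\phi>0$. By (4), $|d|\le2\mu\phi$. We have

$$G_k(v+\alpha d)=(1-\alpha)G_k(v)+\alpha\big(G_k(v)+G_k'(v)d\big)+\alpha\int_0^1\big(G_k'(v+t\alpha d)-G_k'(v)\big)d\,dt.$$

If $\alpha\le1$ and $\alpha|d|\le h$, the three terms have norms at most $(1-\alpha)\phi$, $\alpha\eta\phi$ and $\alpha(1-\eta-\sigma)\phi$. So (5) holds, which proves the last assertion.

If the accepted $\alpha$ is less than $1$, the preceding trial $\alpha'\le\alpha/\theta_1$ was rejected. Therefore $\alpha'|d|>h$ and $\alpha\phi\ge\theta_1h/(2\mu)$. In both cases (10) follows from (5). $\square$

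By (8), this estimate is uniform in $k$ on compact sets where the limit equation has a nonsingular Jacobian.

**Lemma 2** *Let block $i$ have convergent data, and let $G'$ be nonsingular on a compact set $K$. There exist $q<1$ and $M$ such that, for all large $k$, every inner step from a point $v\in K$ satisfies*

$$|v^+-v|\le M,\qquad|G_k(v^+)|\le q|G_k(v)|.$$

*Proof.* By (8), there are $\mu,C>0$ such that $|G_k'(v)^{-1}|\le\mu$ and $|G_k(v)|\le C$ for $v\in K$ and large $k$. On the set of points within distance $1$ of $K$, the map $G'$ is uniformly continuous and $G_k'\to G'$ uniformly. Hence (9) holds with a single $h\in(0,1]$ for all $v\in K$ and all large $k$. Lemma 1 gives the result with $M=2\mu C$ and $q=1-\sigma\min\{1,\theta_1h/(2\mu C)\}$. $\square$

## 3 Local convergence

We now show that the iterates cannot leave the vicinity of a regular solution, and that damping and resets cease there. We begin with a single block.

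**Lemma 3** *Let block $i$ have convergent data. Suppose that $\{v^k\}$ is bounded and has a limit point $v^*$ with $G(v^*)=0$ and $G'(v^*)$ nonsingular. Then $v^k\to v^*$. For large $k$ there are no resets and no reductions of $\alpha$ in this block, and*

$$|G_k(v^{k+1})|\le(\eta_{k,i}+o(1))\,|G_k(v^k)|. \tag{11}$$

*Proof.* Put $\mu=2|G'(v^*)^{-1}|$. By (8), there is a closed ball $B$, with center $v^*$ and radius $r>0$, on which

$$|H'(v)-G'(v^*)|\le\frac{1-\eta-\sigma}{4\mu},$$

both for $H=G$ and for $H=G_k$ with $k$ large. For these maps and for $v,w\in B$, it follows that $|H'(v)^{-1}|\le\mu$ and $|v-w|\le\mu|H(v)-H(w)|$. Moreover, (9) holds with $h=r/2$ whenever $|v-v^*|\le r/2$.

Take any $\varepsilon>0$ with $8\mu\varepsilon\le r$ and $2\varepsilon\le\kappa$, and define

$$V=\{v\in B:\ |G(v)|\le\varepsilon\}.$$

This is a neighborhood of $v^*$, and its points satisfy $|v-v^*|\le\mu\varepsilon$. Consider only indices $k$ so large that $e_k(B)\le\sigma\varepsilon/2$ and radius resets have stopped.

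If $v\in V$, then $|G_k(v)|\le2\varepsilon\le\kappa$, so $v$ does not trigger a residual reset. Also $2\mu|G_k(v)|\le r/2$. By Lemma 1, an inner step from $v$ involves no reduction of $\alpha$ and ends at a point $v^+\in B$. By (5),

$$|G(v^+)|\le(1-\sigma)(\varepsilon+e_k(B))+e_k(B)\le\varepsilon,$$

so $v^+\in V$. The sequence visits $V$ at arbitrarily large indices, and therefore eventually stays in $V$. Since $\varepsilon$ can be arbitrarily small, $v^k\to v^*$.

Finally, let $k$ be large. If $G_k(v^k)=0$, then (11) is trivial. Otherwise the first inner step goes from $v^k$ to $v^k+d$, where $|d|\le2\mu|G_k(v^k)|\to0$. By (4),

$$|G_k(v^k+d)|\le\eta_{k,i}|G_k(v^k)|+|d|\max_{0\le t\le1}|G_k'(v^k+td)-G_k'(v^k)|.$$

The maximum tends to zero by (8). Further inner steps do not increase $|G_k|$, so (11) holds. $\square$

To obtain rates we need a quantitative form of continuity. It will be assumed only where this is stated.

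**(B3)** There is $\nu\in(0,1]$ such that, for every $i$, every partial solution $u^*$ and every compact $K\subset\mathbb R^{n_i}$,

$$\max_{v\in K}|F_i(u,v)-F_i(u^*,v)|=O(\|u-u^*\|^\nu)\qquad\text{as }u\to u^*.$$

**Theorem 1** *Let $\{x^k\}$ be a bounded sequence generated by DBIN, and let a regular solution $x^*$ be one of its limit points. Then $x^k\to x^*$, and for large $k$ there are no resets and no reductions of $\alpha$.*

*If (B3) holds and $\hat\eta=\limsup_k\max_i\eta_{k,i}$, then*

$$\limsup_{k\to\infty}\|x^k-x^*\|^{1/k}\le\hat\eta^{\,\nu^{m-1}}<1.$$

*If, in addition, $\nu=1$ and $\hat\eta=0$, the convergence is q-superlinear.*

*Proof.* The first assertions follow by applying Lemma 3 to the blocks $1,\ldots,m$ in turn. Define

$$\psi_i^k=|F_i(\bar x_{i-1}^*,x_i^k)|. \tag{12}$$

Since $x^*$ is regular, $\psi_i^k$ and $|x_i^k-x_i^*|$ are bounded by constant multiples of each other for large $k$. By (11) and (B3), there is $C$ such that, for large $k$,

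$$\psi_i^{k+1}\le(\eta_{k,i}+o(1))\psi_i^k+C\|\bar x_{i-1}^{k+1}-\bar x_{i-1}^*\|^\nu. \tag{13}$$

Nonnegative sequences with $t_{k+1}\le\omega_kt_k+c_k$ satisfy

$$\limsup t_k^{1/k}\le\max\{\limsup\omega_k,\ \limsup c_k^{1/k}\}.$$

Hence the numbers $\rho_i=\limsup_k\|\bar x_i^k-\bar x_i^*\|^{1/k}$ satisfy $\rho_1\le\hat\eta$ and $\rho_i\le\max\{\hat\eta,\rho_{i-1}^\nu\}$. This gives the stated rate.

If $\nu=1$ and $\hat\eta=0$, induction on $i$ in (13) gives $|x_i^{k+1}-x_i^*|=o(\|x^k-x^*\|)$ for every $i$. $\square$

Thus DBIN with one inner step eventually becomes BIN, for every $\eta<1$. The corresponding result for GBIN [11, Theorem 4] assumes $\eta_k\to0$, differentiability in all the variables and a Lipschitz condition on $J_i$.

## 4 Global convergence

The proofs in this section proceed block by block, treating the preceding blocks as a convergent input. This point of view is familiar in the stability theory of cascades (see [14]).

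The residual of a block may increase whenever its data change, and under (B2) these increases need not be summable. The next lemma shows that they do not prevent convergence.

**Lemma 4** *Let block $i$ have convergent data and let $\{v^k\}$ be bounded. Suppose that one of the following holds:*

*(i) $G'$ is nonsingular at every limit point of $\{v^k\}$;*

*(ii) $G'$ is nonsingular at some limit point of $\{v^k\}$, and $\sum_ke_k(K)<\infty$ for every compact $K$.*

*Then $\{v^k\}$ converges to a zero of $G$ at which $G'$ is nonsingular.*

*Proof.* Let $K$ be a compact set containing the sequence. Put $e_k=e_k(K)$, $\psi_k=|G(v^k)|$ and $\lambda=\limsup\psi_k$. For large $k$ there are no radius resets, so (6) and (7) give

$$\psi_{k+1}\le\psi_k+2e_k. \tag{14}$$

There is an infinite set of indices $\mathcal K$ along which

$$\psi_{k+1}\to\lambda,\qquad v^k\to p,\qquad\text{with }G'(p)\text{ nonsingular}.$$

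In case (i) this follows from compactness. In case (ii), (14) and the summability of $e_k$ imply that the whole sequence $\psi_k$ converges. We then take any subsequence tending to the given limit point.

A residual reset at a large index $k$ implies $\psi_{k+1}\le\psi_k-\kappa+2e_k$. If this happened for infinitely many $k\in\mathcal K$, we would obtain $\lambda\le\lambda-\kappa$. Hence $z^k=v^k$ for all large $k\in\mathcal K$.

Now apply Lemma 2 to a small closed ball around $p$. There is $q<1$ such that

$$\psi_{k+1}\le q\psi_k+2e_k\qquad\text{for all large }k\in\mathcal K.$$

Therefore $\lambda\le q\lambda$, so $\lambda=0$ and $G(p)=0$. Lemma 3 completes the proof. $\square$

Our first global theorem keeps the boundedness hypothesis of [11, Theorem 3]. It needs no off-diagonal derivatives, and it needs nonsingularity only at limit points. Part (ii) is a block counterpart, for bounded sequences, of the convergence theorem of [7].

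**Theorem 2** *Assume (B1) and (B2), and let $\{x^k\}$ be a bounded sequence generated by DBIN. Suppose that either*

*(i) every limit point is regular, or*

*(ii) at least one limit point is regular and (B3) holds.*

*Then the whole sequence converges to a regular solution of (1).*

*Proof.* Suppose inductively that $\bar x_{i-1}^k$ converges to a regular solution $u^*$ of the first $i-1$ blocks. For $i=1$ this is vacuous.

In case (i), let $p$ be a limit point of $\{x_i^k\}$. By boundedness, $(u^*,p)$ forms the first $i$ blocks of a limit point of $\{x^k\}$. So $J_i(u^*,p)$ is nonsingular, and Lemma 4(i) applies.

In case (ii), the $i$-th block of the regular limit point is a limit point $p$ of $\{x_i^k\}$ with $J_i(u^*,p)$ nonsingular. The sequence $\{\bar x_{i-1}^k\}$ is generated by DBIN applied to the first $i-1$ blocks, so it converges $r$-linearly by Theorem 1. By (B3), $\sum_ke_k(K)<\infty$ for compact $K$, and Lemma 4(ii) applies.

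In both cases the inductive hypothesis holds for $i$ blocks. $\square$

We come to the main result, in which nothing is assumed about the iterates. Its hypothesis is the usual one for the damped Newton method, imposed only on the equations $F_i(u^*,\cdot)=0$ and with the level raised by the arbitrary parameter $\kappa>0$.

**(B4)** For every $i$ and every partial solution $u^*$, the set

$$\mathcal L_i(u^*)=\{v:\ |F_i(u^*,v)|\le|F_i(u^*,x_i^0)|+\kappa\}$$

is bounded, and $J_i(u^*,\cdot)$ is nonsingular on it.

If $u$ is not a partial solution, the map $F_i(u,\cdot)$ may have singular points, unbounded level sets or no zero at all, however close $u$ is to $u^*$.

**Theorem 3** *Assume (B1), (B2) and (B4). Then every sequence generated by DBIN from $x^0$ converges to a regular solution of (1), and the conclusions of Theorem 1 apply to it.*

*Proof.* By induction on $i$, it suffices to show that a block with convergent data converges to a zero of $G$ at which $G'$ is nonsingular.

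Put $\ell=|G(a)|+\kappa>0$ and $\mathcal L=\mathcal L_i(u^*)$. This set is compact and contains $a$. Let $q$ and $M$ be given by Lemma 2 for $\mathcal L$, and let $K$ be the set of points within distance $M$ of $\mathcal L$. There is $k_0$ such that, for $k\ge k_0$, an inner step from $v\in\mathcal L$ ends at a point $v^+\in K$ with

$$|G(v^+)|\le q(\ell+e_k(K))+e_k(K)\le\ell.$$

So, from iteration $k_0$ on, inner steps map $\mathcal L$ into itself.

If a reset of either kind occurs at some iteration $k\ge k_0$, then $z^k=a\in\mathcal L$, and all later iterates of the block lie in $\mathcal L$. If no such reset occurs, then $\Delta_i$ is constant and $|v^k-a|\le\Delta_i$ for $k\ge k_0$. In both cases $\{v^k\}$ is bounded.

Taking limits in (6) and using (8), we see that every limit point of $\{v^k\}$ belongs to $\mathcal L$. By (B4), Lemma 4(i) applies. $\square$

It remains to check that the hypotheses of [11] are a special case of ours. Here and in Section 5 we use Hadamard's global inversion theorems [13, Section 5.3]. They state that a $C^1$ map $H:\mathbb R^N\to\mathbb R^N$ with everywhere nonsingular Jacobian is a homeomorphism onto $\mathbb R^N$ if all level sets of $|H|$ are bounded, or if $|H'(\cdot)^{-1}|$ is bounded.

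**Corollary 1** *Let $F'$ be continuous and nonsingular on $\mathbb R^n$. Then every bounded sequence generated by DBIN converges to a solution. The convergence is $r$-linear with factor at most $\eta$, and q-superlinear if the forcing terms tend to zero. If all level sets of $\|F\|$ are bounded, then every sequence generated by DBIN is bounded.*

*Proof.* Assumptions (B1)–(B3) hold with $\nu=1$, and every point is regular. So Theorems 2 and 1 give the assertions on bounded sequences.

If the level sets are bounded, $F$ is a homeomorphism. Let $\bar F_i=(F_1,\ldots,F_i)$ and $n'=n_{i+1}+\dots+n_m$. For each $c$, the set

$$F^{-1}(\{c\}\times\mathbb R^{n'})=\bar F_i^{-1}(c)\times\mathbb R^{n'}$$

is nonempty and connected. The set $\bar F_i^{-1}(c)$ is discrete, because $\bar F_i'$ is nonsingular. It is therefore a single point, formed by the first $i$ blocks of $F^{-1}(c,0)$.

This point depends continuously on $c$, so preimages of bounded sets under $\bar F_i$ are bounded. Hence (B4) holds for every $x^0$, and Theorem 3 applies. $\square$

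**Remarks.** Theorems 1 and 2 remain true if both tests in Step 1 are omitted, since their proofs only need to show that resets do no harm. So, for bounded sequences, plain blockwise backtracking is enough.

The proof of convergence in Theorem 3 uses nothing about $u^k$ except $u^k\to u^*$. Convergence therefore also holds when the blocks are updated in any order, or simultaneously, with outdated values of the preceding blocks. It suffices that each block is updated infinitely often and that each old value eventually stops being used. This is total asynchronism in the sense of [1].

## 5 Complexity

In this section we count iterations. We assume (B1), and that there are a solution $x^*$ and positive constants $R,\mu,L,\beta,\varepsilon_1$ with the following properties, for every $i$ and every $u$ such that $\|u-\bar x_{i-1}^*\|\le\varepsilon_1$.

**(C1)** $|F_i(\bar x_{i-1}^*,x_i^0)|+\kappa\le R$.

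**(C2)** $J_i(u,v)$ is nonsingular and $|J_i(u,v)^{-1}|\le\mu$ for all $v$.

**(C3)** For all $v,w$ within distance $5\mu R$ of $x_i^0$,

$$|J_i(u,v)-J_i(u,w)|\le L|v-w|,\qquad|F_i(u,v)-F_i(\bar x_{i-1}^*,v)|\le\beta\|u-\bar x_{i-1}^*\|.$$

The product $\beta\mu$ may be large, so errors may be amplified from each block to the next. Define

$$h=\min\Big\{\frac{1-\eta-\sigma}{2\mu L},\ \mu R\Big\},\qquad b=\frac{\theta_1h}{2\mu}\le\frac R2,\qquad\gamma=1-\frac\sigma2,$$

$$T_0=\Big\lceil\frac{4R}{\sigma b}\Big\rceil,\qquad T_1=\Big\lceil\frac2\sigma\ln\max\Big\{2,\frac{16\beta\mu}{\sigma},\frac{4\mu b}{\varepsilon_1}\Big\}\Big\rceil,\qquad T=T_0+T_1.$$

Thus

$$T=O\big(1+L\mu^2R+\ln(1+\beta\mu)+\ln(1+\mu R/\varepsilon_1)\big).$$

Here and in Theorem 4, the implied constants depend only on $\eta$, $\sigma$ and $\theta_1$.

The next theorem says that each block delays convergence by at most $T$ iterations. The residual reset is what makes this possible: once the data of a block are accurate, (6) bounds its residual, wherever the earlier data have driven it.

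**Theorem 4** *Assume (B1) and (C1)–(C3). Let $\Delta\ge4\mu R$, or omit the radius test. Then every sequence generated by DBIN satisfies*

$$\|x^{k+1}-x^*\|\le2\mu R\,\gamma^{\,k-mT}\qquad\text{for all }k\ge mT. \tag{15}$$

*Suppose also that $\eta_{k,i}\le c|G_k(z^k)|$ for some $c\ge0$ and all $i,k$. Then, for $0<\varepsilon\le\mu R/3$, we have $\|x^k-x^*\|\le\varepsilon$ for all $k\ge N$, where*

$$N=O\big(m(T+\ln(1+cR))+\ln\ln(\mu R/\varepsilon)\big). \tag{16}$$

*Proof.* By (C2), Hadamard's theorem and the mean value inequality for the inverse map,

$$|v-w|\le\mu|F_i(u,v)-F_i(u,w)|\quad\text{for all }v,w,\text{ if }\|u-\bar x_{i-1}^*\|\le\varepsilon_1. \tag{17}$$

Define $\psi_i^k$ by (12), and put $S_i^k=\sum_{j\le i}\psi_j^k$ and $k_i=(i-1)T$. By (17), $\|\bar x_i^k-\bar x_i^*\|\le\mu S_i^k$. We prove by induction on $i$ that

$$\psi_i^{k+1}\le2b\,\gamma^{\,k-k_i-T_0}\qquad\text{for }k\ge k_i+T_0. \tag{18}$$

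The choice of $T_1$ gives

$$\gamma^{T_1}\le\min\Big\{\frac12,\frac{\sigma}{16\beta\mu},\frac{\varepsilon_1}{4\mu b}\Big\}.$$

If (18) holds for the blocks $j<i$, then, for $k\ge k_i$,

$$S_{i-1}^{k+1}\le2b\,\gamma^{\,k-k_i+T_1}\sum_{l\ge0}\gamma^{\,lT}\le4b\,\gamma^{\,k-k_i+T_1}. \tag{19}$$

Consequently, for $k\ge k_i$,

$$\|u^k-\bar x_{i-1}^*\|\le\varepsilon_1,\qquad\delta_k:=\beta\|u^k-\bar x_{i-1}^*\|\le\frac{\sigma b}4\gamma^{\,k-k_i}. \tag{20}$$

Let $\phi_k=|G_k(z^k)|$. By (6), (C1) and (C3), for $k\ge k_i$,

$$|G_k(v^{k+1})|\le\phi_k\le|G_k(a)|+\kappa\le R+\delta_k\le2R.$$

By (17), both $z^k$ and $v^{k+1}$ lie within $4\mu R$ of $a$. So there is no radius reset at iteration $k+1$. Also, by (C3) and the choice of $h$, Lemma 1 applies at $z^k$. Using (7), (10), (C3) and (20), we obtain

$$\begin{aligned}\phi_{k+1}&\le|G_{k+1}(v^{k+1})|\le|G_k(v^{k+1})|+\delta_k+\delta_{k+1}\\&\le\phi_k-\sigma\min\{\phi_k,b\}+\frac{\sigma b}2\gamma^{\,k-k_i}.\end{aligned} \tag{21}$$

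While $\phi_k>b$, it decreases by at least $\sigma b/2$ per iteration. Once $\phi_k\le b$, this inequality persists. Since $\phi_{k_i}\le2R$, we get $\phi_{k_i+T_0}\le b$. From then on, (21) and induction on $k$ give

$$\phi_k\le b\,\gamma^{\,k-k_i-T_0}. \tag{22}$$

Now (18) follows from $\psi_i^{k+1}\le\phi_k+\delta_k$. Taking $i=m+1$ in (19), we find

$$S_m^{k+1}\le2R\,\gamma^{\,k-mT}\qquad\text{for }k\ge mT, \tag{23}$$

which proves (15).

For the second assertion, let $k\ge mT$ and fix a block $i$. By (22), $2\mu\phi_k\le h$, so $\alpha$ is not reduced in the first inner step. By (4) and (C3),

$$|G_k(v^{k+1})|\le P\phi_k^2,\qquad P=c+2L\mu^2.$$

We also have $\phi_k\le\psi_i^k+\delta_k$, $\ 2\delta_k\le R$ and $\delta_k\le\beta\mu S_{i-1}^{k+1}$. Therefore

$$\psi_i^{k+1}\le P(\psi_i^k+\delta_k)^2+\delta_k\le2P(\psi_i^k)^2+AS_{i-1}^{k+1},\qquad A=(1+PR)\beta\mu.$$

Thus $S_i^{k+1}\le(1+A)S_{i-1}^{k+1}+2P(\psi_i^k)^2$ for every $i$, and so

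$$S_m^{k+1}\le Q(S_m^k)^2,\qquad Q=2P(1+A)^m.$$

By (23), there is an index $k'>mT$ with

$$k'=mT+O\big(m\ln(1+A)+\ln(2+PR)\big)$$

such that $QS_m^{k'}\le1/2$ and $S_m^{k'}\le2R$. Then $S_m^{k'+j}\le4R\cdot2^{-2^j}$ for all $j\ge0$. Since both $\ln(1+A)$ and $\ln(2+PR)$ are $O(T+\ln(1+cR))$, this proves (16). $\square$

**Remarks.** Suppose that (C2) and (C3) hold for all $u,v,w$. Then (6) gives $\psi_i^{k+1}\le R+2\beta\mu S_{i-1}^{k+1}$ at every iteration, and the same bound holds for $\phi_k$. By induction on $i$, $\phi_k\le R(1+2\beta\mu)^{i-1}$. Every trial with $2\mu\alpha\phi_k\le h$ is accepted. So, for fixed constants, each line search uses $O(m)$ trials, and function evaluations hide no exponential cost.

With one inner step per block, the linear dependence on $m$ cannot be improved. This follows from a zero-chain argument of the kind used in [3]. Let $x_i=(p_i,q_i)\in\mathbb R^2$, $q_0=1$, $\chi(t)=\sin^2(\pi t/2)$ and

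$$F_i=\big(p_i-\chi(q_{i-1}),\ q_i-\chi(p_i)\big).$$

All entries of the solution equal $1$. For $x^0=0$, (C1)–(C3) hold with constants independent of $m$. Suppose that the linear systems are solved exactly. A Newton direction at $x_i=0$ does not change $q_i$, and it vanishes if $q_{i-1}=0$. By induction, $p_i^k=0$ for $i>k$ and $q_i^k=0$ for $i\ge\max\{k,1\}$, whatever the steplengths. Hence $q_m^k=0$ for all $k\le m$.

We finally compare DBIN with globalizations based on the total residual. From now on $|\cdot|$ is Euclidean, and $\|\cdot\|_2$ is the Euclidean norm on $\mathbb R^n$.

We need only the following properties of GBIN [11, (13)–(14)]. An iteration has the form $x^{k+1}=x^k+\alpha d$ with $0<\alpha\le1$, and it does not increase $\|F\|_2$. For some $\delta\in(0,\alpha]$ and some $w_i\in\{\bar x_i^k,(\bar x_{i-1}^{k+1},x_i^k)\}$, it satisfies

$$\Big|J_i(w_i)d_i+F_i(\bar x_i^k)+\frac{F_i(\bar x_{i-1}^k+\delta\bar d_{i-1},x_i^k)-F_i(\bar x_i^k)}{\delta}\Big|\le|F_i(w_i)|,\qquad i=1,\ldots,m. \tag{24}$$

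We also consider arbitrary sequences such that, for all $k$,

$$\|F(x^k)\|_2\le\|F(x^0)\|_2,\qquad\|F(x^k)+F'(x^k)(x^{k+1}-x^k)\|_2\le\|F(x^0)\|_2. \tag{25}$$

These include the Euclidean versions of the line search and trust region methods of [7], as well as monotone Levenberg–Marquardt methods.

The example below has an exponentially long valley, an idea found in Jarre's analysis [9] of Nesterov's Chebyshev–Rosenbrock function. Jarre's bound concerns continuous piecewise linear descent paths. Here nothing is required between iterates, so the first and last blocks are designed to prevent jumps.

Fix a smooth function $g:\mathbb R\to\mathbb R$ with bounded second derivative such that

$$g(0)=0,\qquad g(1)=1,\qquad g'\ge\tfrac14\ \text{ on }\mathbb R,\qquad g'\ge4\ \text{ on }[0.9,1].$$

One can take for $g'$ the constant $1/4$ plus a compactly supported bump, since $0.9/4+0.1\cdot4<1$.

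For $m\ge3$, let $x_1,\ldots,x_{m-1}$ be scalars and let $x_m=(y,\zeta)\in\mathbb R\times\mathbb C\cong\mathbb R^3$. With $\mathbf i=\sqrt{-1}$, define

$$\begin{aligned}F_1&=g(x_1),& F_2&=x_2-10\sin\pi x_1,\\ F_i&=x_i-2x_{i-1}\quad(3\le i\le m-1),\qquad& F_m&=\big(y-2x_{m-1},\ \zeta-2e^{\mathbf iy}\big).\end{aligned} \tag{26}$$

The solution is $x^*=(0,\ldots,0,(0,2))$, and we start at $x^0=(1,0,\ldots,0,(0,2))$. Then $\|x^0-x^*\|_2=\|F(x^0)\|_2=1$.

The Jacobian is nonsingular everywhere and the level sets are bounded, so [11, Theorem 3] applies. Moreover, (C1)–(C3) hold, without restriction on $u,v,w$, with

$$R=1+\kappa,\qquad\mu=4,\qquad L=\max\{2,\sup|g''|\},\qquad\beta=10\pi.$$

These constants do not depend on $m$.

**Theorem 5** *On the system (26), started at $x^0$, DBIN with fixed parameters and $\Delta\ge16(1+\kappa)$ reaches accuracy $\varepsilon\in(0,1)$ in $O(m+\ln(1/\varepsilon))$ iterations. In contrast, every sequence generated by GBIN, and every sequence satisfying (25), has*

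$$\|x^k-x^*\|_2\ge0.9\qquad\text{for all }k\le2^m/24.$$

*Proof.* The first assertion follows from Theorem 4. For the second, note that $|F_i(\bar x_i^k)|\le1$ for all $i$ and $k$. Fix $k$, and put $s=x^{k+1}-x^k$ and $t=y^{k+1}-y^k$.

We first show that $|t|\le6$. Subtracting the first components of $F_m$ at $x^{k+1}$ and $x^k$ gives

$$|t-2s_{m-1}|\le2. \tag{27}$$

Let $E(x_m)=\zeta-2e^{\mathbf iy}$. We claim that

$$|E(x_m^k)+E'(x_m^k)s_m|\le3+|t|. \tag{28}$$

Under (25) the left-hand side is at most $1$. For GBIN, note that $E$ and $J_m$ do not depend on the preceding blocks. So (24) and (27) give

$$|E(x_m^k)+E'(x_m^k)d_m|\le|F_m(w_m)|\le1+2|s_{m-1}|\le3+|t|.$$

The vector in (28) is a convex combination of this vector and $E(x_m^k)$, which proves the claim.

On the other hand,

$$|E(x_m^{k+1})-E(x_m^k)-E'(x_m^k)s_m|=2|e^{\mathbf it}-1-\mathbf it|\ge2|t-\sin t|\ge2|t|-2.$$

Together with (28) and $|E(x_m^{k+1})|\le1$, this gives $2|t|-2\le4+|t|$. Hence $|t|\le6$.

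Next consider the first block. Either (24) or (25) implies $|g'(x_1^k)s_1|\le2$. Also $x_1^k\le1$, because $g(x_1^k)\le1$. Let $N$ be the first index with $x_1^N<0.9$. If there is none, the proof is complete. Otherwise $x_1^{N-1}\in[0.9,1]$, where $g'\ge4$, so $x_1^N\in[0.4,0.9)$. Therefore

$$10\sin\pi x_1^N\ge10\sin(\pi/10)>3. \tag{29}$$

The bounds on the residuals now give $x_2^N-1\ge1$, then $x_i^N-1\ge2(x_{i-1}^N-1)$ for $3\le i\le m-1$, and finally $y^N-1\ge2^{m-2}$. Since $y^0=0$ and $y$ changes by at most $6$ per iteration, $N>2^m/24$. For $k<N$ we have $\|x^k-x^*\|_2\ge x_1^k\ge0.9$. $\square$

The same argument shows that Theorem 3 is false for GBIN, even for smooth systems with everywhere nonsingular Jacobian. Take

$$F_1=g(x_1),\qquad F_2=\arctan x_2-10\sin\pi x_1,\qquad x^0=(1,0).$$

Assumption (B4) holds for $\kappa<\pi/2$, so DBIN converges to the solution $(0,0)$. For GBIN, or under (25), a first index $N$ with $x_1^N<0.9$ would satisfy (29). Then $|F_2(x^N)|>3-\pi/2>1$, which is impossible. Hence $x_1^k\ge0.9$ for all $k$.

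## 6 Conclusions

The Block Inexact-Newton method can be globalized without giving up its decomposition. Line searches and safeguards inside the blocks are enough, in any norms and with any number of inner steps. Under (B1), (B2) and (B4), the whole sequence converges, and the damping eventually stops. These assumptions are strictly weaker than a continuous, everywhere nonsingular Jacobian together with bounded level sets. Under the uniform bounds of Section 5, replacing the test on the total residual by blockwise tests lowers the worst-case number of iterations from at least exponential to linear in $m$.

The scope of the complexity results should be kept in mind:

1. An iteration visits all the blocks. With one inner step, Theorem 4 therefore gives $O(m^2)$ block solves for fixed accuracy. We do not claim that this is cheaper than solving the blocks successively to a fixed tolerance. The iterations can be pipelined, since block $i$ of iteration $k$ can be processed at stage $k+i$.

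2. The bound is optimal in $m$ for one inner step. We have not proved that its dependence on $L\mu^2R$ is optimal.

3. Theorem 5 concerns the unweighted Euclidean residual used in [11]. It says nothing about merit functions with problem-dependent weights.

The best number of inner steps in practice remains a question for numerical experiments. The convergence guarantees proved here hold for every such choice.

## References

[1] D. P. Bertsekas and J. N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice-Hall, 1989.

[2] A. Borisevich, Certified inference and training for deep equilibrium networks: a continuation framework with polynomial complexity guarantees, arXiv:2609.16485 (2026).

[3] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Mathematical Programming* 184 (2020), 71-120.

[4] H.-F. Chen, *Stochastic Approximation and Its Applications*, Kluwer, 2002.

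[5] R. S. Dembo, S. C. Eisenstat and T. Steihaug, Inexact Newton methods, *SIAM Journal on Numerical Analysis* 19 (1982), 400-408.

[6] J. E. Dennis, J. M. Martínez and X. Zhang, Triangular decomposition methods for solving reducible nonlinear systems of equations, *SIAM Journal on Optimization* 4 (1994), 358-382.

[7] S. C. Eisenstat and H. F. Walker, Globally convergent inexact Newton methods, *SIAM Journal on Optimization* 4 (1994), 393-422.

[8] X. Gonzalez, A. Warrington, J. T. H. Smith and S. W. Linderman, Towards scalable and stable parallelization of nonlinear RNNs, arXiv:2407.19115 (2024).

[9] F. Jarre, On Nesterov's smooth Chebyshev–Rosenbrock function, *Optimization Methods and Software* 28 (2013), 478-484.

[10] N. Krejić, V. L. R. Lopes, J. M. Martínez and R. Pérez, *Incomplete decomposition algorithms for discrete dynamic nonlinear models*, Research Report 41/1998, IMECC-UNICAMP, Campinas (1998).

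[11] N. Krejić and J. M. Martínez, A globally convergent Inexact-Newton method for solving reducible nonlinear systems of equations, *Optimization Methods and Software* 13 (2000), 11-34. Numbering refers to the preprint of December 30, 1998.

[12] Yu. Nesterov, Modified Gauss–Newton scheme with worst case guarantees for global performance, *Optimization Methods and Software* 22 (2007), 469-483.

[13] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[14] E. D. Sontag, A remark on the converging-input converging-state property, *IEEE Transactions on Automatic Control* 48 (2003), 313-314.

[15] I. C. Tanoh and S. W. Linderman, Parallel Broyden methods for efficiently evaluating nonlinear state space models, arXiv:2611.13523 (2026).

[16] N. Yudin and A. Gasnikov, Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems, arXiv:2612.00355 (2026).
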